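# The Polynomial-Query Minimax Rate of Differentially Private Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the excess population loss that private algorithms can attain with polynomially many oracle queries in convex Lipschitz stochastic compositional optimization. With $n$ outer samples, $m$ inner samples, dimension $d$ and $(\epsilon^2/2)$-zero-concentrated differential privacy, the minimax rate is, up to logarithms,

$$\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon n}+\min\Big\{\frac{d}{\epsilon m},\Big(\frac{\sqrt d}{\epsilon m}\Big)^{2/3}\Big\}.$$

The last term is a computational cost. On the class used for our lower bound, exponentially many queries reduce it to $\sqrt d/(\epsilon m)$. Privacy therefore creates an unconditional exponential query barrier in a convex problem that is otherwise easy. On this class we also find the smoothness level at which the barrier appears. Under $(\epsilon,\delta)$-differential privacy, the same rate is tight when $d\le\sqrt{\epsilon m}$.

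## 1 INTRODUCTION

The stochastic compositional optimization problem is

$$\min_{x\in\mathcal X}\Phi(x):=f(g(x)),\qquad f(y):=\mathbb E_\xi[F(y;\xi)],\quad g(x):=\mathbb E_\zeta[G(x;\zeta)], \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact and $g$ takes values in $\mathbb R^p$. We observe $n$ samples of $\xi$ and $m$ samples of $\zeta$, all independent, and must protect each of them by differential privacy (DP).

Liu et al. (2026) initiated the private study of (1). Their noisy gradient methods pay $\sqrt d/(\epsilon m)$ for the privacy of the inner samples, with smoothness parameters treated as constants. Their faster output perturbation method pays $\sqrt d/(\epsilon\sqrt m)$, because their bound on the sensitivity of the empirical minimizer decays only as $m^{-1/2}$. They leave lower bounds open. This raises a basic question: can limited computation force a private compositional method to lose accuracy?

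We show that it can, and we determine how much. Put

$$N:=\epsilon m,\qquad \Gamma:=\min\Big\{\frac dN,\Big(\frac{\sqrt d}{N}\Big)^{2/3}\Big\},\qquad \alpha:=\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon n}+\Gamma. \tag{2}$$

All rates below are capped at a constant. Under zero-concentrated DP (zCDP) we prove three results.

- **Lower bound.** Every algorithm making $Q$ queries has excess loss $\Omega(\Gamma/\sqrt{\log Q})$. This holds for *plug-in* objectives $\Phi(x)=F(x,\mathbb E\zeta)$, even when they are linear in $x$. The algorithm sees the raw data, and only its output must be private.
- **Matching algorithm.** Polynomially many value queries achieve $\tilde O(\alpha)$ whenever the empirical objectives are convex. No smoothness is needed, and the loss does not depend on $p$.
- **Separation.** On plug-in objectives, exponentially many queries achieve $O(1/\sqrt m+\sqrt d/N)$.

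For example, take $n=m=d$ and $\epsilon=1$. The optimal private loss on plug-in objectives is $\Theta(m^{-1/2})$, but attaining it takes $\exp(\Omega(m^{1/3}))$ queries. With polynomially many queries the optimal loss is $\tilde\Theta(m^{-1/3})$. Without privacy, one convex program attains $O(m^{-1/2})$.

The scope has two limits. First, the separation needs the smoothness constant $C_f$ of $F$ to grow with the sample size; we show that it begins at $C_f\approx N/\sqrt d$. Second, under $(\epsilon,\delta)$-DP our bounds need not match when $d>\sqrt N$.

**Table 1.** Terms of the excess population loss that depend on $m$. Logarithms other than $\log Q$ are omitted.

| Result | Loss | Queries | Instances |
|---|---|---|---|
| NSCSC (Liu et al.) | $\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon m}$ | polynomial | constant smoothness |
| Phased OP (Liu et al.) | $\frac{\sqrt d}{\epsilon\sqrt m}$ | polynomial | smooth |
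| Lower bound (Thm 4.1) | $\frac1{\sqrt m}+\frac{\Gamma}{\sqrt{\log Q}}$ | $Q$ | plug-in |
| Algorithm 1 (Thm 5.2) | $\frac1{\sqrt m}+\Gamma$ | polynomial | Lipschitz |
| Envelope mechanism (Thm 5.3) | $\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon m}$ | exponential | plug-in |

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the lower bounds and Section 5 the algorithms. Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Stochastic Compositional Optimization

Wang et al. (2017) introduced stochastic compositional gradient descent. Zhang and Lan (2020) obtained optimal rates for convex layers under monotonicity conditions. Yang et al. (2024) proved dimension-free generalization bounds for smooth problems with convex empirical objectives. Our convexity assumption is the one used by Yang et al. and Liu et al.

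### 2.2 Differentially Private Convex Optimization

For ordinary convex losses, the optimal rate $\tilde\Theta(1/\sqrt n+\sqrt d/(\epsilon n))$ is attainable in polynomial time without smoothness (Bassily et al., 2014, 2019). Hence no gap like ours occurs there.

For convex bilevel problems, Lowy and Liu (2025) obtain excess empirical loss $\tilde O(d/(\epsilon m))$ under Lipschitz assumptions. They improve $d$ to $\sqrt d$ when mixed derivatives are bounded. Plug-in objectives are bilevel problems with lower-level loss $\frac12\|y-\zeta\|^2$, so Theorem 4.2 shows that efficient methods need some such extra assumption.

Algorithm 1 combines phased regularization (Feldman et al., 2020), the sensitivity bound of Liu et al., sample-and-aggregate (Nissim et al., 2007), and the regularized exponential mechanism (Gopi et al., 2022).

### 2.3 Query Lower Bounds under Privacy

Menart and Nikolov (2025) prove polynomial lower bounds for optimization through private oracles. Closest to our technique are the lower bounds for black-box function evaluation of Linder et al. (2025) and Steinke and Steinke (2026). We share their ideas of localizing a function around the dataset, hiding a set of changed records, and applying group privacy.

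Those results require privacy for every oracle function, including functions of large sensitivity. Brown et al. (2026) extend them to monotone functions. In our problem the Lipschitz constant is promised, so evaluating $F$ privately at any one point is easy. Every function in our construction must keep that promise.

## 3 PRELIMINARIES

### 3.1 Notations

Norms are Euclidean, or operator norms for matrices. For a dataset $S$, let $f_S$ and $g_S$ be the empirical means of $F$ and $G$, and let $\Phi_S=f_S\circ g_S$. The excess population loss of an output $\tilde x\in\mathcal X$ is $\mathbb E\Phi(\tilde x)-\min\Phi$. The excess empirical loss is defined with $\Phi_S$ in place of $\Phi$.

The symbols $c$ and $O(\cdot)$ involve only absolute constants. A tilde hides powers of logarithms of $n,m,d,1/\epsilon$ and $1/\delta$. Throughout, $0<\epsilon\le1$.

### 3.2 Assumptions

**Assumption 3.1.** The diameter of $\mathcal X$ is at most $2$. Every $F(\cdot;\xi)$ is $1$-Lipschitz on $\mathbb R^p$. Every $G(\cdot;\zeta)$ is $1$-Lipschitz and has norm at most $2$ on $\mathcal X$.

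**Assumption 3.2.** The function $F(g_S(\cdot);\xi)$ is convex on $\mathcal X$ for every $\xi$ and every finite dataset $S$.

**Definition 3.3.** A *plug-in instance* satisfies these assumptions and has the following form. Both $x$ and $\zeta$ lie in unit balls, with $\zeta$ allowed to be any point of its ball. The inner function is $G(x;\zeta)=(x,\zeta)$, and $F$ does not depend on $\xi$. The instance is *$C_f$-smooth* if $\nabla F$ is $C_f$-Lipschitz. We write $C_f=\infty$ when no smoothness is imposed.

An algorithm knows $\mathcal X$, the dimensions and $S$. It may query $F$ and $G$ adaptively at arbitrary points, and all other computation is free. Our algorithms use only function values. Our lower bounds allow each query to return all derivatives as well. "Polynomially many" means polynomial in $n,m,d,p$ and $1/\epsilon$.

### 3.3 Differential Privacy

Datasets are neighbors if they differ in one sample. Let $D_\gamma$ be the Rényi divergence of order $\gamma$.

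**Definition 3.4.** An algorithm $\mathcal A$ is *$\rho$-zCDP* on a class of instances if $D_\gamma(\mathcal A(S)\Vert\mathcal A(S'))\le\gamma\rho$ for every $(F,G)$ in the class, all neighbors $S,S'$, and all $\gamma>1$. It is *$(\epsilon,\delta)$-DP* if instead $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$.

We use three facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,(\Delta/\epsilon)^2I)$ to a statistic of sensitivity $\Delta$ is $(\epsilon^2/2)$-zCDP.
- On datasets differing in $k$ samples, $\rho$-zCDP gives $D_\gamma\le\gamma k^2\rho$.
- The property $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

## 4 QUERY LOWER BOUNDS

### 4.1 The Hard Instance

The objective is a sum of $B$ linear pieces. A Lipschitz outer function can make any one piece depend on a small group of records. It cannot make all pieces depend on separate groups at once, because $B$ orthogonal changes move the mean only $\sqrt B$ times as far as one change. An algorithm that knows $F$ can exploit this. An algorithm with few queries cannot tell which piece is sensitive, so it must protect every piece.

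Fix integers $B\ge1$ and $J\ge32$ with $BJ\le d$. Set

$$K=\lceil\log_2(100Q)\rceil,\qquad R=B\sqrt K,\qquad L=256R^2,\qquad q=\lceil J/2+4\ln(QK)\rceil,$$

and choose any real number

$$M\ge M_0:=K\max\{256B^2,\ 40N/\sqrt J\}. \tag{3}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\tau(t)=t\chi(t^2/2)$, so that $\tau(t)=t$ on $[-1,1]$.

**Data.** Let $a=(a_1,\dots,a_L)$, where $a_i\in\{\pm q^{-1/2}\}^q$. For each $i\in[L]$, a record has type $i$ with probability $1/M$. It then equals the vector of $(\mathbb R^q)^L$ with $a_i$ in block $i$ and zeros elsewhere. With the remaining probability the record is zero. Thus $\mathbb E\zeta=a/M$.

**Pieces.** Index the first $BJ$ coordinates of $x$ by $(k,j)\in[B]\times[J]$. Let $\mathcal X$ consist of the points with $|x_{kj}|\le(BJ)^{-1/2}$ and all other coordinates zero. For signs $v\in\{\pm1\}^{B\times J}$, define

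$$s_k(x)=\frac1J\sum_{j=1}^Jv_{kj}\,\tau(\sqrt{BJ}\,x_{kj}),\qquad h=-\sqrt K\sum_{k=1}^Bs_k .$$

**Outer functions.** Fix $k\in[B]$ and a hidden set $I\subset[L]$ of size $K$. Let $a'$ be $a$ with the blocks in $I$ set to zero. Let $h'=h+\sqrt K s_k$, which omits piece $k$. For $w\in(\mathbb R^q)^L$, define

$$W_1(x,w)=h(x)\,\chi\Big(\frac{\|w-a\|^2}{R^2}\Big),\qquad W_0(x,w)=h'(x)\,\chi\Big(\frac{\|w-a'\|^2}{R^2}\Big),$$

$$\ell(w)=\chi\Big(1-\frac1K\sum_{i\in I}\chi\big(2\|w_i-a_i\|^2\big)\Big),\qquad W_*=W_0+\ell\,(W_1-W_0).$$

Finally, for a small absolute constant $c_0$, put

$$F_\bullet(x,\theta)=\frac{c_0}{M}W_\bullet(x,M\theta),\qquad \bullet\in\{0,1,*\}.$$

The switch $\ell$ is flat near both $a$ and $a'$. As a result, $F_*$ looks like $F_1$ to an algorithm holding the original data. It looks like $F_0$ once the records with types in $I$ are replaced by zero. Privacy for $F_*$ then limits accuracy for $F_1$.

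### 4.2 Lower Bounds on the Excess Loss

**Theorem 4.1.** *Let $d\ge32$, $Q\ge2$ and $C_f\in[1,\infty]$. Suppose $\mathcal A$ makes at most $Q$ queries and is $(\epsilon^2/2)$-zCDP on $C_f$-smooth plug-in instances. Then on one such instance, with $p=O(d^2\log^2Q)$, its excess population loss is at least*

$$\frac{c}{\sqrt{\log Q}}\min\Big\{1,\ \frac dN,\ \Big(\frac{\sqrt d}{N}\Big)^{2/3},\ \frac{d\,C_f}{N^2\log Q}\Big\}.$$

The dimension $p$ grows only polylogarithmically in $Q$. The theorem therefore also covers query budgets that are polynomial in $p$.

**Theorem 4.2.** *Let $d\ge32$, $Q\ge2$ and $\delta\le\epsilon/20$. Suppose $\mathcal A$ makes at most $Q$ queries and is $(\epsilon,\delta)$-DP on plug-in instances. Then on one such instance, with $p=O(d^2\log^2Q)$, its excess population loss is at least*

$$\frac{c}{\sqrt{\log Q}}\min\Big\{1,\ \frac dN,\ \frac1{\sqrt N}\Big\}.$$

*If also $N\ge d^2$ and $\epsilon\le c/\log Q$, its worst-case excess empirical loss is at least $c\,d/(N\sqrt{\log Q})$.*

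The exponential mechanism attains excess empirical loss $O(d/N)$ under pure DP. In this regime, approximate DP therefore gives polynomial-query algorithms at most a logarithmic advantage. Both theorems are proved in Appendix B.

## 5 MATCHING ALGORITHMS

### 5.1 General Case

Algorithm 1 follows the phased scheme of Feldman et al. (2020) and Liu et al. (2026). In high dimension it averages empirical minimizers over blocks of inner samples before adding noise. The next lemma shows that blocks of size $\alpha^{-2}$ suffice in every dimension.

**Lemma 5.1.** *Let $\Psi$ be a fixed continuous $\mu$-strongly convex function. Let $S$ contain $n'$ outer and $m'$ inner samples. The minimizers $\hat x$ of $\Phi_S+\Psi$ and $x_\Psi$ of $\Phi+\Psi$ satisfy*

$$\mu\,\mathbb E\|\hat x-x_\Psi\|^2\le100\big(1/\sqrt{n'}+1/\sqrt{m'}\big).$$

If $\alpha>1/2$, any fixed point has excess loss $O(\alpha)$. We therefore assume $\alpha\le1/2$.

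---

**Algorithm 1: Phased Block Perturbation**

Set $T=\lceil2\log_2(1/\alpha)\rceil$, $\bar n=\lfloor n/T\rfloor$, $\bar m=\lfloor m/T\rfloor$, $b=\min\{\lceil\alpha^{-2}\rceil,\bar m\}$ and $r=\lfloor\bar m/b\rfloor$. Fix $\tilde x_0\in\mathcal X$.

For $t=1,\dots,T$:

1. Let $S_t$ contain $\bar n$ outer and $\bar m$ inner unused samples. Put $\mu_t=2^t\alpha$ and $\Psi_t(x)=\frac{\mu_t}2\|x-\tilde x_{t-1}\|^2$.
2. If $N<d^2$, form $r$ disjoint blocks of $b$ inner samples, and pair each with all $\bar n$ outer samples. For each block, deterministically compute the minimizer of its empirical objective plus $\Psi_t$ to within distance
$$\Delta_t=\frac2{\mu_t\bar n}+\frac1r\sqrt{\frac8{\mu_tb}}.$$
Average these points, add $\mathcal N(0,(3\Delta_t/\epsilon)^2I)$, and project onto $\mathcal X$ to obtain $\tilde x_t$.
3. If $N\ge d^2$, draw $\tilde x_t$ with the sampler of Lemma A.3 for the potential $\kappa_t(\Phi_{S_t}+\Psi_t)$, where $\kappa_t=\frac1{32}\min\{\epsilon\bar m,\ \mu_t\epsilon^2\bar n^2\}$.

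Return $\tilde x_T$.

---

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, Algorithm 1 is $(\epsilon^2/2)$-zCDP and makes polynomially many value queries. Its excess population loss is $O(\alpha\log^3(1/\alpha))$.*

### 5.2 Plug-in Case

To show that the lower bound is computational, we use an envelope of the type introduced by Lasry and Lions (1986):

$$\tilde F(x,\theta)=\min_{y}\max_{\|z\|\le1}\Big\{F(x,z)-\frac\lambda2\|y-z\|^2+\lambda\|\theta-y\|^2\Big\}. \tag{4}$$

Let $\bar\zeta$ be the mean of the inner samples. The *envelope mechanism* runs the sampler of Lemma A.3 on the potential $\kappa\tilde F(\cdot,\bar\zeta)$, where $\kappa=N^2/(64\lambda)$.

**Theorem 5.3.** *The envelope mechanism is $(\epsilon^2/2)$-zCDP on plug-in instances.*

1. *With $\lambda=N/\sqrt d$, it makes at most exponentially many queries and has excess empirical loss $O(\sqrt d/N)$.*
2. *On $C_f$-smooth instances, take $\lambda=N/\sqrt d+2C_f$. It then makes polynomially many queries and has excess empirical loss $O(\sqrt d/N+dC_f/N^2)$.*

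*The same bounds hold for the excess population loss after adding $2/\sqrt m$.*

Combining the upper and lower bounds gives the minimax rates.

**Corollary 5.4.** *Let $d\ge32$. Among $(\epsilon^2/2)$-zCDP algorithms making polynomially many queries, the minimax excess population loss under Assumptions 3.1 and 3.2 is $\tilde\Theta(\min\{1,\alpha\})$. On $C_f$-smooth plug-in instances with $C_f\ge1$, it is*

$$\tilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt m}+\frac{\sqrt d}N+\min\Big\{\Gamma,\frac{dC_f}{N^2}\Big\}\Big\}\Big).$$

*Under $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon/20$ and $N\ge d^2$, the inner privacy term $d/N$ is also optimal up to logarithms.*

The proofs are in Appendix C.

## 6 CONCLUSION

We determined the polynomial-query minimax rate of private convex compositional optimization under zCDP. For poorly conditioned or nonsmooth outer functions, it can be polynomially worse than what unlimited queries achieve. The tight polynomial-query rate under $(\epsilon,\delta)$-DP for $d>\sqrt{\epsilon m}$ remains open. In particular, Theorem 4.2 gives no population-level separation when $\epsilon$ is constant.

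## References

Bassily, R., Feldman, V., Talwar, K., and Thakurta, A. (2019). Private stochastic convex optimization with optimal rates. *NeurIPS*.

Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Brown, G., Linder, E., Majid, M., and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.

Gopi, S., Lee, Y. T., and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55.

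Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

Liu, Z., Li, W., Xiao, X., and Low, B. K. H. (2026). Differentially private algorithms for the stochastic compositional optimization problem. *AISTATS*.

Lowy, A. and Liu, D. (2025). Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. *NeurIPS*.

Menart, M. and Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*, 34.

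Soloff, J., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR*, 25.

Steinke, G. F. and Steinke, T. (2026). Privately estimating black-box statistics. *COLT*.

Wang, M., Fang, E. X., and Liu, H. (2017). Stochastic compositional gradient descent. *Math. Program.*, 161.

Yang, M., Wei, X., Yang, T., and Ying, Y. (2024). Stability and generalization of stochastic compositional gradient descent algorithms. *ICML*.

Zhang, Z. and Lan, G. (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

# Supplementary Materials

Appendix A contains three general lemmas. Appendix B proves the lower bounds, and Appendix C analyzes the algorithms.

## A Supporting Lemmas

We write $\mathcal A^F$ for the algorithm run with outer function $F$ and a fixed inner function.

**Lemma A.1.** *Let $J\ge32$. Let a function $F$, datasets $S,S'$ and an event $E$ be jointly random and independent of the coins of $\mathcal A$. Suppose the number $H$ of differing samples satisfies $\mathbb EH\le\sqrt J/(40\epsilon)$, and that*

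$$\mathbb P(\mathcal A^F(S')\in E)\le2e^{-J/8}.$$

*If $\mathcal A^F$ is always $(\epsilon^2/2)$-zCDP, then $\mathbb P(\mathcal A^F(S)\in E)\le0.65$. The same holds if $J=32$ and $\mathcal A^F$ is always $(\epsilon,\epsilon/20)$-DP.*

*Proof.* Let $\pi$ and $\pi'$ be the two probabilities conditional on $(F,S,S',E)$. By Markov's inequality, $\epsilon H\le\sqrt J/4$ except with probability $0.1$.

On that event, zCDP gives $D_2\le\epsilon^2H^2\le J/16$. Cauchy–Schwarz then gives $\pi\le(e^{J/16}\pi')^{1/2}$. By Jensen's inequality,

$$\mathbb E\pi\le0.1+(2e^{-J/16})^{1/2}<0.65.$$

In the second case, group privacy gives $\pi\le e^{\epsilon H}(\pi'+\epsilon H/20)$. Hence $\mathbb E\pi\le0.1+e^{\sqrt2}(2e^{-4}+\sqrt2/20)<0.65$. ∎

The next proof uses the stabilizing effect of averaging (compare Soloff et al., 2024) and a leave-two-out second moment bound (compare Feldman and Vondrák, 2018; Yang et al., 2024).

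**Lemma A.2.** *Let $z_1,\dots,z_m$ be i.i.d. Let each vector-valued map $\phi(\cdot;z)$ be $1$-Lipschitz with norm at most $2$ on $\mathcal X$. Write $\bar\phi$ and $\hat\phi$ for its population and empirical means. Let $u$ be $1$-Lipschitz, and suppose its composition with every finite average of the maps $\phi(\cdot;z)$ is convex. Then for every continuous strongly convex $\Psi$,*

$$\min(u\circ\bar\phi+\Psi)\le\mathbb E\min(u\circ\hat\phi+\Psi)+48/\sqrt m .$$

*Proof.* Put $\psi=\phi-\bar\phi$. This map is $2$-Lipschitz, has norm at most $4$, and has mean zero at each fixed $x$. Define

$$U_t=u\circ\Big(\bar\phi+\frac1m\sum_{i\le t}\psi(\cdot;z_i)\Big)+\Psi .$$

By the law of large numbers, the argument of $u$ is a pointwise limit of finite averages. Hence $U_t$ is convex.

Let $\hat x$ be the minimizer of $U_m$, which is a symmetric function of the sample. Put $x_t=\mathbb E[\hat x\mid z_1,\dots,z_t]$ and $\rho_t^2=\mathbb E\|x_t-x_{t-1}\|^2$. Martingale increments are orthogonal, so $\sum_t\rho_t^2\le4$. By symmetry, $\mathbb E[x_{t+1}-x_t\mid z_2,\dots,z_{t+1}]$ has the law of $x_t-x_{t-1}$. Jensen's inequality gives $\rho_t\le\rho_{t+1}$, and therefore

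$$\rho_t\le2/\sqrt{m-t+1}. \tag{5}$$

Take $s<t$ with $k:=t-s\le m-t+1$. Conditional Jensen and the Lipschitz property give

$$\mathbb EU_s(x_s)\le\mathbb EU_s(x_t)\le\mathbb EU_t(x_t)+\frac1m\mathbb E\Big\|\sum_{i=s+1}^t\psi(x_t;z_i)\Big\|. \tag{6}$$

Define $x^{(i)}$ like $x_t$ but without conditioning on $z_i$, and $x^{(ij)}$ without conditioning on $z_i$ or $z_j$. Put $e_i=\psi(x^{(i)};z_i)$ and $e_{ij}=\psi(x^{(ij)};z_i)$.

For $i\ne j$, the vector $e_{ij}$ does not depend on $z_j$, while $e_j$ and $e_{ji}$ have mean zero over $z_j$. The same holds with $i$ and $j$ exchanged. Thus

$$\mathbb E\langle e_i,e_j\rangle=\mathbb E\langle e_i-e_{ij},\,e_j-e_{ji}\rangle\le4\rho_{t-1}^2\le4\rho_t^2 .$$

It follows that $\mathbb E\|\sum_{i=s+1}^te_i\|\le4\sqrt k+2k\rho_t$. Also $\mathbb E\|\psi(x_t;z_i)-e_i\|\le2\rho_t$. By (5), the last term of (6) is at most $12\sqrt k/m$.

Apply (6) along $t_j=\max\{0,m+1-2^j\}$ for $j=0,1,\dots$. This yields

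$$\min U_0\le U_0(x_0)\le\mathbb EU_m(\hat x)+\frac{12}m\sum_{2^j\le m}2^{j/2}\le\mathbb E\min U_m+\frac{48}{\sqrt m}.\qquad∎$$

For a convex function $U$ on $\mathcal X$, let $P_U$ have density proportional to $e^{-U}$ on $\mathcal X$, with respect to Lebesgue measure on its affine hull. We use three published facts.

- **(G1)** $\mathbb E_{P_U}U-\min U\le d$ (see Gopi et al., 2022).
- **(G2)** If $U$ is $\nu$-strongly convex and $u$ is $\Lambda$-Lipschitz, then $\mathbb E_{P_U}e^{\gamma(u-\mathbb Eu)}\le e^{\gamma^2\Lambda^2/(2\nu)}$ (Ledoux, 2001).
- **(G3)** Suppose $U$ is $\Lambda$-Lipschitz and can be evaluated within $\eta\le1$. Then $\mathrm{poly}(d,\Lambda,1/\eta)$ evaluations produce a sample whose density relative to $P_U$ lies in $[e^{-3\eta},e^{3\eta}]$ (Lowy and Liu, 2025, extending Bassily et al., 2014).

**Lemma A.3.** *Suppose convex Lipschitz potentials $U_S$ satisfy $D_\gamma(P_{U_S}\Vert P_{U_{S'}})\le\gamma\epsilon^2/8$ for all neighbors and all $\gamma\ge2$. Then the sampler (G3) with $\eta=\epsilon^2/96$ is $(\epsilon^2/2)$-zCDP. Its output satisfies $\mathbb EU_S-\min U_S\le2d$.*

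*Proof.* For $\gamma\ge2$, the sampling error increases $D_\gamma$ by at most $3\eta(2\gamma-1)/(\gamma-1)\le9\eta$. Hence $D_\gamma\le\gamma\epsilon^2/4$. For $1<\gamma<2$, monotonicity gives $D_\gamma\le D_2\le\epsilon^2/2$. The utility bound follows from (G1) and $e^{3\eta}\le2$. ∎

## B Proofs of the Lower Bounds

### B.1 Key Lemmas

**Lemma B.1.** *For a small enough absolute constant $c_0$, each of $F_0,F_1,F_*$ defines an $M$-smooth plug-in instance.*

*Proof.* All three functions are linear in $x$ on $\mathcal X$ for every $\theta$. It remains to bound their derivatives on the whole space.

Each of the $BJ$ relevant partial derivatives of $h$ is $O(\sqrt{KB/J})$. Its Hessian is diagonal with entries $O(R)$. Hence $h$, $\nabla h$ and $\nabla^2h$ are all $O(R)$, and the same holds for $h'$. The radial cutoffs have gradient $O(1/R)$ and Hessian $O(1/R^2)$. Therefore $W_0$ and $W_1$ satisfy

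$$\|\nabla_wW\|+\|\nabla^2_{ww}W\|=O(1),\qquad\|\nabla_xW\|+\|\nabla^2_{xw}W\|+\|\nabla^2_{xx}W\|=O(R). \tag{7}$$

Since $|h-h'|=O(\sqrt K)$ and $\|a-a'\|=\sqrt K$, we have $|W_1-W_0|=O(\sqrt K)$. The $K$ summands in $\ell$ depend on disjoint blocks of coordinates. Thus $\|\nabla\ell\|=O(K^{-1/2})$ and $\|\nabla^2\ell\|=O(K^{-1})$. By the product rule, $W_*$ also satisfies (7).

Because $1\le R\le M$, rescaling gives $\|\nabla F_\bullet\|=O(c_0)$ and $\|\nabla^2F_\bullet\|=O(c_0M)$. ∎

**Lemma B.2.** *Suppose $\mathcal A$ makes at most $Q$ queries. On $M$-smooth plug-in instances, assume that it is $(\epsilon^2/2)$-zCDP, or that it is $(\epsilon,\epsilon/20)$-DP and $J=32$. Then for some $a$ and $v$, its excess population loss on $F_1$ is at least $c_0B\sqrt K/(6M)$.*

*Proof.* Fix $k\in[B]$. Draw $a$, $v$ and $I$ uniformly and independently. Independently draw the $m$ record types and the coins of $\mathcal A$. Let $S$ be the resulting dataset. Let $S'$ replace every record whose type lies in $I$ by zero. Put $E=\{x\in\mathcal X:s_k(x)\ge1/2\}$.

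For a query $(x,\theta)$, write $w=M\theta$. If two oracles agree near every query of one run, then the runs with the same data and coins coincide.

*Step 1: on $S$, the oracle $F_*$ looks like $F_1$.* Condition on everything except $I$. This fixes the run of $\mathcal A^{F_1}(S)$. Consider one of its queries.

If $\|w-a\|>2R$, then $\|w-a'\|>R$, because $\sqrt K\le R$. All three oracles then vanish near the query.

Otherwise, the set $D=\{i:\|w_i-a_i\|\ge1/2\}$ has at most $16R^2=L/16$ elements. If $|I\cap D|\le K/2$, at least half of the summands in $\ell$ equal $1$ near $w$. In that case $\ell=1$ and $F_*=F_1$ near the query. A union bound over subsets of the $K$ draws forming $I$ gives

$$\mathbb P(|I\cap D|>K/2)\le2^K\,16^{-K/2}=2^{-K}.$$

Summing over the queries,

$$\mathbb P\big(\mathcal A^{F_1}(S)\ne\mathcal A^{F_*}(S)\big)\le Q2^{-K}\le0.01. \tag{8}$$

*Step 2: on $S'$, the oracle $F_*$ looks like $F_0$.* Now condition on everything except $(a_i)_{i\in I}$ and $(v_{kj})_{j\in[J]}$. This fixes the run of $\mathcal A^{F_0}(S')$, while the remaining variables stay uniform.

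If $\|w_i-a_i\|^2>1/2$ for every $i\in I$, then $\ell=0$ and $F_*=F_0$ near the query. If instead $\|w_i-a_i\|^2\le1/2$, then $w_i\ne0$ and

$$\langle w_i,a_i\rangle\ge\tfrac12\big(\|w_i\|^2+\tfrac12\big)\ge\|w_i\|/\sqrt2 .$$

By Hoeffding's inequality this has probability at most $e^{-q/4}$. The two runs therefore differ with probability at most $QKe^{-q/4}\le e^{-J/8}$.

The output of $\mathcal A^{F_0}(S')$ is independent of the signs in $s_k$. By Hoeffding's inequality again, it lies in $E$ with probability at most $e^{-J/8}$. Hence

$$\mathbb P(\mathcal A^{F_*}(S')\in E)\le2e^{-J/8}. \tag{9}$$

*Step 3: privacy.* By (3), the expected number of changed records is $Km/M\le\sqrt J/(40\epsilon)$. By Lemma B.1, the algorithm is private with oracle $F_*$. Lemma A.1, together with (8) and (9), gives

$$\mathbb P(\mathcal A^{F_1}(S)\in E)\le0.66 .$$

Since $s_k\le1$ on $\mathcal X$, we obtain $\mathbb E[1-s_k(\mathcal A^{F_1}(S))]\ge1/6$.

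The pair $(F_1,S)$ does not depend on $k$, so this bound holds for every $k$. The population objective is $\Phi=c_0h/M$, and

$$\Phi(x)-\min\Phi=\frac{c_0\sqrt K}M\sum_{k=1}^B\big(1-s_k(x)\big).$$

Taking expectations proves the bound on average over $(a,v)$, and hence for some choice of them. ∎

We also need the usual lower bounds for linear losses.

**Lemma B.3.** *Let $d\ge32$. Every $(\epsilon^2/2)$-zCDP algorithm has worst-case excess population loss $\Omega(\min\{1,\,1/\sqrt m+\sqrt d/N\})$ on $1$-smooth plug-in instances. On general instances, the same bound holds with $n$ in place of $m$.*

*Proof.* Take $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$ and

$$F(x,\theta)=-c\langle x,\theta\rangle\,\chi\big(\|(x,\theta)\|^2/4\big).$$

For small $c$, this function is $1$-Lipschitz and $1$-smooth. Draw $v$ uniformly from $\{\pm1\}^d$. Let $\zeta=v/\sqrt d$ with probability $\omega=\min\{1,\sqrt d/(40N)\}$, and let $\zeta=0$ otherwise.

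Apply Lemma A.1 with $J=d$, with $S'$ the all-zero dataset, and with $E=\{x:\langle x,v\rangle\ge\sqrt d/2\}$. Hoeffding's inequality verifies its hypothesis. The excess loss is thus at least $c\omega/6$.

For outer samples, repeat the argument with $G(x;\zeta)=x$ and $F(y;\xi)=-\langle y,\xi\rangle$. The terms $1/\sqrt m$ and $1/\sqrt n$ are the classical non-private lower bounds for linear losses (Nemirovski and Yudin, 1983). ∎

### B.2 Proof of Theorem 4.1

Let

$$B_0=\min\Big\{\frac d{32},\ \Big(\frac{N^2}d\Big)^{1/3},\ d\Big(\frac{C_f}{256KN}\Big)^2\Big\}.$$

Up to absolute constants, the claimed bound is $K^{-1/2}\min\{1,\sqrt{B_0d}/N\}$. If $B_0<1$, it follows from Lemma B.3.

Otherwise take $B=\lfloor B_0\rfloor$, $J=\lfloor d/B\rfloor$ and $M=256KN\sqrt{B/d}$. Then $J\ge32$ and $J\ge d/(2B)$. The inequality $B^3\le N^2/d$ is equivalent to $B^2\le N\sqrt{B/d}$. Hence (3) holds. The third term in $B_0$ ensures $M\le C_f$.

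Lemma B.2 gives excess loss at least $c\sqrt{Bd}/(\sqrt KN)$, and $B\ge B_0/2$. Finally, $p=d+Lq=O(d^2K^2)$. ∎

### B.3 Proof of Theorem 4.2

Take $J=32$, $B=\max\{1,\lfloor\min\{d/32,\sqrt N\}\rfloor\}$ and $M=M_0$. Lemma B.2 gives the bound $cK^{-1/2}\min\{1/B,\,B/N\}$. This proves the first claim.

For the second, assume $N\ge d^2$ and $\epsilon\le1/(8K)$. Then $B=\lfloor d/32\rfloor$ and $M_0\le8KN\le m$. Take $M=m/\lfloor m/M_0\rfloor\in[M_0,2M_0]$. Give each type exactly $m/M$ records, and let the other records be zero.

The proof of Lemma B.2 is unchanged for these deterministic types. Now $\Phi_S=\Phi$, so the excess empirical loss is at least $cd/(\sqrt KN)$. ∎

## C Privacy and Utility Analysis of the Algorithms

### C.1 Proof of Lemma 5.1

Subtracting $F(0;\xi)$ changes no minimizer, so assume $F(0;\xi)=0$. Conditional on the inner samples, apply Lemma A.2 with $\phi=F(g_S(\cdot);\xi)$ and $u$ the identity. Then apply it with $\phi=G$ and $u=f$. This gives

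$$\mathbb E\min(\Phi_S+\Psi)\ge\min(\Phi+\Psi)-48/\sqrt{n'}-48/\sqrt{m'} .$$

At the fixed point $x_\Psi$, we have $\mathbb E\Phi_S(x_\Psi)\le\Phi(x_\Psi)+2/\sqrt{m'}$. Strong convexity of $\Phi_S+\Psi$ now yields

$$\frac\mu2\,\mathbb E\|\hat x-x_\Psi\|^2\le\mathbb E\big[(\Phi_S+\Psi)(x_\Psi)-\min(\Phi_S+\Psi)\big]\le\frac{50}{\sqrt{n'}}+\frac{50}{\sqrt{m'}}.\qquad∎$$

### C.2 Proof of Theorem 5.2

Since $\alpha^{-2}\le\min\{n,m\}$, we have $T\le\min\{n,m\}$. Hence $\bar n\ge n/(2T)$, $\bar m\ge m/(2T)$ and $r\ge\bar m/(2b)$.

**Privacy.** Each sample is used in at most one phase. It therefore suffices to prove that each phase is $(\epsilon^2/2)$-zCDP for fixed $\tilde x_{t-1}$.

Consider neighbors of sizes $(n',m')$, and put $V=\Phi_{S'}-\Phi_S$. If an outer sample changes, $V$ is $(2/n')$-Lipschitz. If an inner sample changes, $|V|\le4/m'$.

*Step 2 of the algorithm.* Adding the two strong convexity inequalities gives $\mu_t\|\hat x-\hat x'\|^2\le V(\hat x)-V(\hat x')$. The exact minimizer thus moves by at most $2/(\mu_tn')$ or $\sqrt{8/(\mu_tm')}$ in the two cases, as in Liu et al. (2026, Lemma 5.3).

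An inner sample belongs to at most one block. The exact average therefore has sensitivity at most $\Delta_t$, and the computed average at most $3\Delta_t$. The Gaussian noise gives the required privacy.

*Step 3 of the algorithm.* Let $P$ and $P'$ be the two exact Gibbs laws. Let $u$ be $\kappa_tV$ centered under $P'$, so that $dP/dP'=e^u/\mathbb E_{P'}e^u$. We have $\mathbb E_{P'}e^{\gamma u}\le e^{\gamma^2s^2/2}$, where

$$s^2=\frac{4\kappa_t}{\mu_t\bar n^2}\ \text{ for an outer change},\qquad s^2=\frac{16\kappa_t^2}{\bar m^2}\ \text{ for an inner change}.$$

The first bound is (G2), and the second is Hoeffding's lemma. In both cases $s^2\le\epsilon^2/8$. Since $\mathbb E_{P'}e^u\ge1$, for $\gamma\ge2$ we get

$$D_\gamma(P\Vert P')\le\frac{\gamma^2s^2}{2(\gamma-1)}\le\frac{\gamma\epsilon^2}8 .$$

Lemma A.3 gives the required privacy.

**Utility.** Let $x_t^*$ minimize $\Phi+\Psi_t$. We claim that

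$$\mu_t\,\mathbb E\|\tilde x_t-x_t^*\|^2=O(T^2\alpha). \tag{10}$$

Condition on the earlier phases, which are independent of $S_t$.

If $N<d^2$, Lemma 5.1 and Jensen's inequality bound the contribution of the exact block average by $O(\bar n^{-1/2}+b^{-1/2})=O(\sqrt T\alpha)$. The noise and solver errors contribute

$$O\Big(\frac{\mu_td\Delta_t^2}{\epsilon^2}\Big)=O\Big(\frac{d}{\mu_t\epsilon^2\bar n^2}+\frac{db}{\epsilon^2\bar m^2}\Big)=O(T^2\alpha).$$

Here we used $\mu_t\ge\alpha$, $d/(\epsilon n)^2\le\alpha^2$, $b\le2\alpha^{-2}$ and $d/N^2=\Gamma^3\le\alpha^3$. Projection does not increase the distance to $x_t^*$.

If $N\ge d^2$, let $\hat x$ minimize $\Phi_{S_t}+\Psi_t$. Lemma A.3 and strong convexity give $\mu_t\mathbb E\|\tilde x_t-\hat x\|^2\le4d/\kappa_t=O(T^2\alpha)$, since now $\Gamma=d/N$. Lemma 5.1 completes the proof of (10).

Let $x_0^*$ minimize $\Phi$. Optimality of $x_t^*$ gives

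$$\Phi(x_t^*)-\Phi(x_{t-1}^*)\le\frac{\mu_t}2\|x_{t-1}^*-\tilde x_{t-1}\|^2 .$$

The right side is at most $4\alpha$ for $t=1$. For $t\ge2$, its expectation is $O(T^2\alpha)$ by (10), because $\mu_t/2=\mu_{t-1}$. Finally, $\Phi$ is $1$-Lipschitz and $\mu_T\ge1/\alpha$, so $\mathbb E[\Phi(\tilde x_T)-\Phi(x_T^*)]=O(T\alpha)$. Summing gives $O(T^3\alpha)$.

**Queries.** One value of an empirical objective costs at most $n+m$ queries. A convex function can be minimized deterministically to relative accuracy $\eta$ with $\mathrm{poly}(d,\log(1/\eta))$ values (Nemirovski and Yudin, 1983). Strong convexity converts this accuracy into the distance guarantee of Step 2. The potentials in Step 3 have polynomially bounded Lipschitz constants, so (G3) applies with polynomial cost. ∎

### C.3 Proof of Theorem 5.3

**The envelope.** Let $\|\theta\|\le1$. Choosing $z=\theta$ in (4) gives a lower bound, and choosing $y=\theta$ gives an upper bound:

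$$F(x,\theta)\le\tilde F(x,\theta)\le F(x,\theta)+\frac1{2\lambda}. \tag{11}$$

The envelope is also $1$-Lipschitz in $x$. Put $U(x,\theta)=\tilde F(x,\theta)+\lambda\|\theta\|^2$ for all $\theta$. Expanding the squares gives

$$U(x,\theta)=\min_y\Big\{\max_{\|z\|\le1}\Big[F(x,z)+\lambda\langle y,z\rangle-\frac\lambda2\|z\|^2\Big]+\frac\lambda2\|y-2\theta\|^2\Big\}.$$

The expression in braces is jointly convex in $(x,y,\theta)$. Hence $U$ is jointly convex. By (4), the function $U(x,\theta)-2\lambda\|\theta\|^2$ is a minimum of affine functions of $\theta$, so it is concave in $\theta$.

**Privacy.** Let $Z(\theta)=\int_{\mathcal X}e^{-\kappa U(x,\theta)}dx$. The exact Gibbs law is $P_\theta=e^{-\kappa U(\cdot,\theta)}/Z(\theta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Z$ is log-concave.

For $\gamma>1$, put $\theta_\gamma=\gamma\theta-(\gamma-1)\theta'$. Then $\theta=\frac1\gamma\theta_\gamma+(1-\frac1\gamma)\theta'$. The two concavity properties give

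$$\gamma U(x,\theta)-(\gamma-1)U(x,\theta')\ge U(x,\theta_\gamma)-2\lambda\gamma(\gamma-1)\|\theta-\theta'\|^2,$$

$$Z(\theta_\gamma)Z(\theta')^{\gamma-1}\le Z(\theta)^\gamma .$$

Substituting both into $\int P_\theta^\gamma P_{\theta'}^{1-\gamma}$ yields $D_\gamma(P_\theta\Vert P_{\theta'})\le2\kappa\lambda\gamma\|\theta-\theta'\|^2$. Neighboring sample means differ by at most $2/m$. Thus $D_\gamma\le\gamma\epsilon^2/8$, and Lemma A.3 applies.

**Utility.** By Lemma A.3 and (11), the excess empirical loss is at most

$$\frac{2d}\kappa+\frac1{2\lambda}=\frac{128\lambda d}{N^2}+\frac1{2\lambda}.$$

This gives both stated bounds. Moreover, $\sup_x|\Phi_S(x)-\Phi(x)|\le\|\bar\zeta-\mathbb E\zeta\|$, whose expectation is at most $1/\sqrt m$. This proves the population bounds.

**Queries.** For general $F$, querying $F(x,\cdot)$ on a fine net of the unit ball determines $\tilde F(x,\bar\zeta)$ to the accuracy required by Lemma A.3. The net has exponential size.

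If $\lambda\ge2C_f$, the expression in (4) is concave in $z$ and convex in $y$. The minimax theorem lets us exchange the two operations. Minimizing at $y=2\theta-z$ gives

$$\tilde F(x,\theta)=\max_{\|z\|\le1}\big\{F(x,z)-\lambda\|\theta-z\|^2\big\}.$$

This is a concave maximization problem, solvable to the required accuracy with polynomially many value queries. ∎

### C.4 Proof of Corollary 5.4

For polynomial $Q$, the factors $\log Q$ are absorbed in $\tilde\Theta$. The zCDP lower bounds follow from Theorem 4.1 and Lemma B.3.

The general upper bound is Theorem 5.2. For plug-in instances, use the better of Theorem 5.3(2) and Theorem 5.2, running the latter with $m$ dummy outer samples.

For $(\epsilon,\delta)$-DP, run Algorithm 1 with $c\epsilon/\sqrt{\log(1/\delta)}$ in place of $\epsilon$. When $N\ge d^2$, its inner privacy term matches Theorem 4.2 up to logarithms. ∎
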